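\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ms}{\mathbf{S}}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent\textbf{Proof. }}{\hfill\ensuremath{\Box}\par\smallskip}

\title{Routing at the Speed of Light? Tight Bounds for Processors on a
Three-Dimensional Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $n=L^3$ processors occupy a cubic grid, connected by arbitrary straight,
pipelined links of unit bandwidth and negligible volume. A message covering
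distance $r$ needs time at least $r$. We determine, up to constant factors, the
node degree needed to guarantee expected delay $r+\BO(g(r))$ for worst-case
point-to-point traffic, queueing included. Here $g$ is any nondecreasing function
with $g(r)/r$ nonincreasing and $g(r)\geq r^{\gamma}$ for a fixed $\gamma>0$. If
each node sends and receives $\Ms$ messages at arbitrary times and $g(1)=1$, the
answer is $\Theta(\Ms\int_1^L g(r)^{-2}dr)$. Thus, constant degree suffices to
route every permutation with expected delays $r+\BO(\sqrt{r}\log(r+1))$, but not
$r+\BO(\sqrt{r})$. If all messages start simultaneously, the best uniform
additive term at constant degree drops from $\Theta(L^{1/2})$ to
$\Theta(L^{2/5})$. For perpetual, independently generated traffic of rate
$\lambda\geq g(1)^3$ per node, the usable fraction of the bandwidth is
$\Theta(1/N)$, where $N$ is the number of steps $r\mapsto r+g(r)$ leading from
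$1$ to $L$. The guarantee of the CLEX architecture is one end of this trade-off.
Our upper bounds use one family of topologies and a distributed, oblivious
algorithm. Our lower bounds hold for all topologies, even if the traffic is known
in advance and nodes use network coding.
\end{abstract}

\section{Introduction \& Related Work}

The classical theory of interconnection networks measures time in hops. In a
large machine, however, signals spend much of their time on cables, and a
topology with few hops may still be slow. A recent report on data center networks
observes exactly this: an expander can have larger latency than a fat tree,
because its hops are long~\cite{rng}.

Lenzen and Wattenhofer~\cite{clex} therefore proposed to charge each message both
for its hops and for the distance it travels. Their CLEX architecture has degree
$n^{\varepsilon}$, uses a constant fraction of its bandwidth for point-to-point
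traffic, and delivers messages in time proportional to the physical diameter of
the machine. For all-to-all communication they also give
$(1+o(1))$-optimal delays. For point-to-point traffic a constant factor remains,
and it is relative to the diameter. Indeed, Valiant's trick~\cite{valiant} sends
even a message between two neighbors through a random node.

So how close to the physical limit can \emph{any} architecture get, and at what
price? We call the time by which a message trails a light signal from its source
to its destination its \emph{lag}. Lag has three causes, namely hops, detours, and
queues, and removing one tends to aggravate another. Straight routes leave little
room for balancing the load, and a link that is straight for one traffic pattern
is useless for most others.

In this paper, we answer the question up to constant factors in lag and degree.
As in~\cite{clex}, processors form a cubic grid, here of side length $L=n^{1/3}$,
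and cables are straight and take no space. Links are pipelined, buffers are
unbounded, and there are no faults. Table~\ref{tab:results} lists the results.

\begin{table}[htb]
\caption{Degree that is necessary and sufficient for a given expected lag at
distance $r$}\label{tab:results}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
traffic per node & lag & degree\\
\hline
rate $\lambda$ & $\BO(g(r))$ & $\Theta(1+\lambda N(g))$\\
$\Ms$ messages, any times & $\BO(g(r))$ & $\Theta(\Ms\int_1^L g(r)^{-2}dr)$\\
$\Ms$ messages, same time & $\BO(G)$ & $\Theta(\Ms L^{2/3}G^{-5/3})$\\
\hline
\end{tabular}
\end{center}
{\footnotesize Profiles $g$ and the step count $N(g)$ are as in
Definition~\ref{def:profile}. The rows assume $g(1)^3\leq 1+\lambda$, $g(1)=1$,
and $L^{2\gamma}\leq G\leq L^{2/5}$, respectively, for a fixed $\gamma>0$.}
\end{table}

Two consequences stand out. Firstly, high degrees are not needed for nearly
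optimal delays. At constant degree, each message of any permutation can be
delivered in expected time $(1+o(1))r$, where $r$ is its \emph{own}
distance.\footnote{This is consistent with the hop lower bound in~\cite{clex}.
Our routes have $\BO(\log(r+1))$ hops, which is of lower order than $r$.}
Secondly, high degrees cannot reconcile locality with bandwidth. For sustained
traffic, every network with delays $\BO(r)$ utilizes an $\BO(1/\log n)$ fraction
of its bandwidth, and every network that utilizes a constant fraction has lag
$\Omega(L)$. Hence the constant factor in the delay of CLEX cannot be turned into
an additive $o(L)$.

The exponents can be explained as follows. A link of length $\rho$ that is
misaligned by an angle $\alpha$ wastes about $\alpha^2\rho$ time. Lag $G$ thus
calls for links in $\rho/G$ different directions. An adversary can pick a
direction and time the messages such that each link is useful for only $G$
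rounds. Every direction then needs $1/G$ links per node, for a total of
$\rho/G^2$. With $\rho\approx L$, constant degree yields $G\approx L^{1/2}$. If
all messages start together, only those from a spherical shell of thickness $G$
can meet. There are about $L^2G$ of them, enough to fill a region of side length
$\rho\approx(L^2G)^{1/3}$, and we obtain $G\approx L^{2/5}$.

To our knowledge, earlier work that accounts for both distance and contention
loses at least a constant factor in the delay, and so does not resolve the lag.
Fat trees~\cite{leiserson} and fat pyramids~\cite{greenberg} simulate networks of
comparable physical size with (poly)logarithmic slowdown. Locality and throughput
have been traded against each other on fixed tori and
meshes~\cite{towles,busch}. Geometric network design does achieve nearly straight
paths~\cite{aldous,le}, but without link capacities. Finally, if cables occupy
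volume, further limits apply~\cite{vitanyi,bilardi}. These would affect our
constructions, but not our lower bounds.

We borrow several ideas. The square-root angular resolution underlies the Steiner
spanners of Le and Solomon~\cite{le}. We spread messages randomly over parallel
links as in a fat tree~\cite{leiserson,valiant}, schedule them by coordinated
deadlines~\cite{andrews}, and analyze queues by delay
sequences~\cite{aleliunas,upfal}. Our lower bounds use a variant of the moving
cuts of Haeupler, Wajc, and Zuzic~\cite{hwz}, who also show that coding can beat
routing when time matters. What we add is a network of thin tubes that needs only
constant switching per scale, and a family of focused traffic patterns that
matches its cost.

\section{Topology and Routing Algorithm}
In this section, we fix the model, describe a family of topologies, and analyze a
routing algorithm for them. In Section~\ref{sec:limits} we show that suitable
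members of the family are optimal.

\subsection{Model and Problem Formulation}
The nodes are $V:=\{0,\ldots,L-1\}^3$, where $L$ is a sufficiently large power of
two, and $n:=L^3$. We write $|x|$ for the Euclidean norm. A \emph{network} is a
directed multigraph on $V$, loops permitted. Its \emph{degree} $\Delta$ is the
largest number of links incident to a node. As parallel links are counted,
$\Delta$ is also the bandwidth per node.

Time proceeds in synchronous rounds. A link $e=(x,y)$ has length $|e|:=|x-y|$. It
accepts one message per round, which is available at $y$ after
\begin{equation*}
\lat(e):=\lceil |e|\rceil+1
\end{equation*}
rounds. This is the delay measure of~\cite{clex}, with hop delay and propagation
delay per grid step both set to one. Nodes have unbounded buffers, have access to
random bits, and use all their links in parallel. A message has a payload of $B$
bits and a header of $\BO(B)$ bits, where $B$ is large enough for the header to
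hold addresses, link indices, and a timestamp.

An \emph{instance} is a finite set of messages. Message $m$ has a source $u_m$, a
destination $v_m\neq u_m$, and a release round $t_m\geq 0$. It occurs with
probability $p_m$, independently of all others. If it is delivered in round $t$,
its \emph{lag} is $t-t_m-|u_m-v_m|$. We consider three classes of instances.

\begin{problem}[Steady Traffic of Rate $\lambda>0$]
There is a nonnegative matrix $(\lambda_{uv})$ with all row and column sums at
most $\lambda$ such that, in each round, the expected number of new messages from
$u$ to $v$ is at most $\lambda_{uv}$.
\end{problem}

\begin{problem}[Sporadic Traffic of Load $\Ms\in\mathbb{N}$]
All $p_m$ equal $1$. Each node is the source of at most $\Ms$ messages and the
destination of at most $\Ms$ messages.
\end{problem}

\begin{problem}[Batch Traffic of Load $\Ms\in\mathbb{N}$]
The traffic is sporadic, and all $t_m$ equal $0$.
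\end{problem}

Batch traffic is the point-to-point problem of~\cite{clex}. Steady traffic models
perpetual operation, as none of our bounds depends on the duration of the
instance.

\begin{definition}[Profiles]\label{def:profile}
Fix a constant $\gamma\in(0,1/5]$. A \emph{profile} is a nondecreasing function
$g:[1,\infty)\to[1,\infty)$ such that $g(r)/r$ is nonincreasing and $g(r)\geq
r^{\gamma}$ for $r\leq L$. It may depend on $n$. With $x_0:=1$ and
$x_{i+1}:=x_i+g(x_i)$, we set $N(g):=\min\{i\,|\,x_i\geq L\}$.
\end{definition}

A network \emph{achieves lag $g$} if for each instance of the class there is an
algorithm under which each message $m$, conditional on its occurrence, has
expected lag at most $g(|u_m-v_m|)$. We say that lag $\BO(g)$ \emph{costs degree}
$\Theta(F)$ if some network of degree $\BO(F)$ achieves lag $\BO(g)$ and, for each
constant $C$, every network achieving lag $Cg$ has degree $\Omega(F)$. Hidden
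constants may depend on $\gamma$ and $C$, but not on $g$, $n$, $\lambda$, or
$\Ms$.

Powers of two are always at least $1$. We write $\lceil x\rceil_2$ and $\lfloor
x\rfloor_2$ for rounding up and down to a power of two.

\subsection{Interconnection Network}
A message will climb through cells of growing size and then descend through cells
of shrinking size. On low levels, where any detour is affordable, cells are cubes.
On high levels they are thin tubes around the segment from source to destination.

\begin{definition}[Designs]\label{def:design}
A \emph{design} consists of indices $0\leq j_0\leq j_1$ and, for each level
$j\in\{0,\ldots,j_1\}$, a length $\rho_j$, a width $b_j$, and a multiplicity
$k_j$, all powers of two. Set $h_j:=b_j^2/\rho_j$, $\beta_0:=1$, and
$\beta_j:=(\rho_j/\rho_{j-1})^3$. We require the following.
\begin{enumerate}
\item $\rho_0=b_0=1$ and $L/4\leq\rho_{j_1}\leq L$.
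\item If $1\leq j\leq j_0$, then $b_j=\rho_j\geq 2\rho_{j-1}$.
\item If $j>j_0$, then $\rho_j=4\rho_{j-1}$ and $b_{j-1}\leq b_j\leq 4b_{j-1}$.
\item $h_j\geq\max\{1,\rho_j^{\gamma}/4\}$.
\item $k_j/k_{j-1}=\Theta(\beta_j)$ for $j\geq 1$.
\end{enumerate}
Levels $j\leq j_0$ are \emph{coarse}, the others are \emph{fine}.
\end{definition}

Note that $b_j\leq\rho_j$ and that $h_j$ is an integer. Up to a constant factor,
$h_j$ is the lag we are willing to spend on level $j$.

We describe the part of the network that serves pairs $(u,v)$ with
$D:=\|v-u\|_{\infty}=v_3-u_3$, and call the third coordinate the \emph{height}.
Five more copies, obtained from symmetries of the cube, serve the other pairs. The
segment from $u$ to $v$ consists of the points $(a(z),z)$ with $u_3\leq z\leq
v_3$, where $a$ is affine and both its coordinates have slope in $[-1,1]$.

\smallskip\noindent\textit{Cells.}
The cells of a coarse level $j$ are the dyadic cubes of $\rho_j^3$ nodes. The
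cells of a fine level $j$ are \emph{tubes} $(z,q,q')$. Here $z\in[0,L)$ is a
multiple of $\rho_j$, and $q,q'\in b_j\mathbb{Z}^2\cap[0,L)^2$ satisfy
$\|q-q'\|_{\infty}\leq\rho_j$. The tube consists of the nodes $x$ with $z\leq
x_3<z+\rho_j$ and
\begin{equation*}
(x_1,x_2)\in q+\frac{x_3-z}{\rho_j}(q'-q)+[0,b_j)^2.
\end{equation*}
It has exactly $\rho_jb_j^2$ nodes. Tubes with the same $q'-q$ are disjoint, so
each node lies in at most $9\rho_j^2/b_j^2$ tubes of level $j$. Every cell exists
twice, as an \emph{up cell} and as a \emph{down cell}.

\smallskip\noindent\textit{Routes.}
The \emph{top level} of $(u,v)$ is the least $J$ with $D<32\rho_J$. Its
\emph{route} is $U_0,\ldots,U_J,U'_J,\ldots,U'_0$, where $U_j$ is an up cell and
$U'_j$ a down cell of level $j$. For coarse $j$, these are the cubes containing
$u$ and $v$, respectively. In particular, $U_0=\{u\}$ and $U'_0=\{v\}$. For fine
$j$, we take the multiple $z$ of $\rho_j$ with
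\begin{align*}
z&\in[u_3+\rho_j,\,u_3+2\rho_j)&&\text{for }U_j,\\
z&\in(v_3-3\rho_j,\,v_3-2\rho_j]&&\text{for }U'_j,
\end{align*}
and obtain $q$ and $q'$ by rounding $a(z)$ and $a(z+\rho_j)$ down to
$b_j\mathbb{Z}^2$. These heights belong to the segment, since $D\geq
32\rho_{J-1}=8\rho_J$ whenever $J$ is fine. By convexity, each node $x$ of such a
tube satisfies $\|(x_1,x_2)-a(x_3)\|_{\infty}<b_j$.

A \emph{hop} is a pair of cells that are consecutive on some route. Its level is
the smaller of their levels. Thus, a hop of level $j$ leaves an up cell of level
$j$ or enters a down cell of level $j$.

\begin{definition}[Tube Networks]
Each cell of level $j$ has $s_j:=\min\{k_{j-1},k_j\}$ \emph{switches}, where
$s_0:=k_0$, and each of them is placed on a node of the cell. Each hop of level
$j$ has $k_j$ links, which are said to have level $j$. A number $\omega\in[0,1)$
selects switch $\lfloor\omega s_j\rfloor$ of each cell of level $j$ and link
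$\lfloor\omega k_j\rfloor$ of each hop of level $j$. The selected link of a hop
connects the selected switches of its two cells.
\end{definition}

This is well-defined because $s_j$ and $s_{j+1}$ divide $k_j$.

\begin{lemma}\label{lem:network}
For each design, the switches can be placed such that the following holds.
\begin{enumerate}
\item[(a)] The routes through an up (down) cell of level $j$ have
$\BO(\rho_j^2h_j)$ distinct sources (destinations).
\item[(b)] $\Delta=\BO\big(\sum_{j\leq j_0}\beta_j+\sum_{j}k_j/(\rho_jh_j^2)\big)$.
\item[(c)] If a route with source $u$ and top level $J$ is followed up to a switch
on node $x$, the latencies of the links sum up to at least $|x-u|$ and at most
$|x-u|+\BO(\sum_{j\leq J}h_j)$.
\end{enumerate}
\end{lemma}
\begin{pf}
A tube determines the function $a$ of any route through it up to $\BO(b_j)$ at two
heights that are $\rho_j$ apart. Hence it does so at all heights within distance
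$\BO(\rho_j)$. The source of a route through an up tube has $\rho_j$ possible
heights, and thus $\BO(\rho_jb_j^2)=\BO(\rho_j^2h_j)$ possible positions. Down
tubes are analogous and cubes are trivial. This proves (a).

For (b), we claim that a cell of level $j$ shares hops with $\BO(\beta_j)$ cells
of level $j-1$ and with $\BO(1)$ other cells. For a tube, each such cell lies at
heights within $\BO(\rho_j)$ and has length $\Theta(\rho_j)$ and width
$\Theta(b_j)$, so the above observation leaves $\BO(1)$ choices. A cube shares
hops only with its $\beta_j$ subcubes, with its parent cube, and with cells of
length and width $\Theta(\rho_j)$ within distance $\BO(\rho_j)$. This shows the
claim. Since $k_{j-1}/s_j=\BO(1)$ and $k_j/s_j=\BO(\beta_j)$, each switch of level
$j$ has $\BO(\beta_j)$ links.

We spread the switches of each cube evenly over its nodes. As
$\beta_js_j=\BO(k_j)$, a coarse level contributes $\BO(\beta_j+k_j/\rho_j^3)$ to
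the degree, and $\rho_j^3=\rho_jh_j^2$. Switches of fine levels have $\BO(1)$
links. Spread each of them fractionally and uniformly over its tube. Each node
then holds
\begin{equation*}
\BO\Big(\sum_{j>j_0}\frac{\rho_j^2}{b_j^2}\cdot\frac{k_j}{\rho_jb_j^2}\Big)
=\BO\Big(\sum_{j>j_0}\frac{k_j}{\rho_jh_j^2}\Big)
\end{equation*}
switches. By integrality of bipartite flows, there is an integral placement
exceeding this bound by at most one.

For (c), let $\phi:=(v-u)/|v-u|$ be the direction of the route, and consider a
link $(y,y')$ of level $j$ on it. If $j$ is fine, the link gains height at least
$\rho_j$, and both ends are within horizontal distance $\BO(b_j)$ of the segment.
Thus $y'-y=\sigma\phi+\xi$ with $\sigma\geq\rho_j$ and $|\xi|=\BO(b_j)$, and
\begin{equation*}
|y'-y|\leq\frac{|y'-y|^2+\sigma^2}{2\sigma}
=\ip{y'-y}{\phi}+\frac{|\xi|^2}{2\sigma},
\end{equation*}
where the last term is $\BO(h_j)$. If $j$ is coarse, the entire link has length
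$\BO(\rho_{j+1})=\BO(h_j+h_{j+1})$ for $j<J$, and $\BO(h_J)$ for $j=J$. Summing up
and using $\lat(e)\leq|e|+2$ and $\ip{x-u}{\phi}\leq|x-u|$ gives the upper bound.
The lower bound is the triangle inequality.
\end{pf}

\subsection{Point-to-Point Communication}
For a link $e$ of level $j$, write $h(e):=h_j$. The routing algorithm is the same
for all designs and all kinds of traffic.
\begin{enumerate}
\item Each message $m$ draws $\omega_m\in[0,1)$ uniformly and independently, and
follows the links that $\omega_m$ selects on its route.\footnote{Only the first
$\max_j\log_2 k_j$ bits of $\omega_m$ matter.}
\item Its \emph{due time} at the first link is $t_m$. If $e'$ follows $e$, then
$\tau_{e'}(m):=\tau_e(m)+h(e)+\lat(e)$, where $\tau_e(m)$ denotes the due time
at $e$.
\item In each round, each link with waiting messages transmits one of earliest due
time.
\end{enumerate}
For an interval $I$ of rounds, let $M_e(I)$ be the number of occurring messages
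that use $e$ with due time in $I$. This is a sum of independent indicator
variables, since due times do not depend on the queues.

\begin{theorem}\label{thm:routing}
Suppose that all links $e$ and intervals $I$ satisfy
\begin{equation}\label{eq:load}
\E[M_e(I)]\leq(|I|+h(e))/4.
\end{equation}
Then, conditional on its occurrence, a message of top level $J$ has lag at most
$\BO(\sum_{j\leq J}h_j)+X$, where $\Pr[X\geq x]=\BO(\exp(-\sqrt{x}))$ for all
$x\geq 0$. In particular, its expected lag is $\BO(\sum_{j\leq J}h_j)$.
\end{theorem}
\begin{pf}
If $e$ transmits $m$ in round $d$, set $X_e(m):=d-\tau_e(m)-h(e)$. Then $m$
reaches its next link $e'$ in round $\tau_{e'}(m)+X_e(m)$. By
Lemma~\ref{lem:network}(c), it suffices to bound this quantity at the last link.

Consider any $e$, $m$, and $d$ as above, and put $t:=\tau_e(m)$. Let $s$ be
minimal such that in each round of $[s,d]$, link $e$ transmits a message of due
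time at most $t$. No such message was waiting in round $s-1$, so all these $d-s+1$
messages reached $e$ in round $s$ or later. Let $m'$ be one of them with least due
time $t'$, and let $I:=[t',t]$. Then $M_e(I)\geq d-s+1$. Moreover,
$X_{e^-}(m')\geq s-t'$, where $e^-$ is the link that $m'$ used before $e$, and
$X_{e^-}(m'):=0$ if there is none. Hence,
\begin{equation}\label{eq:step}
X_e(m)\leq M_e(I)-|I|-h(e)+X_{e^-}(m').
\end{equation}

Now fix $m$, condition on its occurrence and on $\omega_m$, and let $e_1$ be its
last link. Iterating \eqref{eq:step}, we obtain links $e_1,\ldots,e_K$ and
intervals $I_1,\ldots,I_K$ with
\begin{equation*}
X:=X_{e_1}(m)\leq\sum_{i=1}^K(M_{e_i}(I_i)-w_i),
\end{equation*}
where $w_i:=|I_i|+h(e_i)$. Here $\max I_1=\tau_{e_1}(m)$ and
\begin{equation*}
\max I_{i+1}=\min I_i-h(e_{i+1})-\lat(e_{i+1}).
\end{equation*}
Let $W:=\sum_i w_i\geq 2$. If $X\geq x$, then some $i$ satisfies
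\begin{equation}\label{eq:witness}
M_{e_i}(I_i)-w_i/2\geq(x+W/2)/K.
\end{equation}

We count the candidates for $(e_i,I_i)$, given $W$. The links $e_K,\ldots,e_1$ form
a path of switches that climbs from level $0$ to some level $J'$, takes a link of
level $J'$, and descends. Thus $W\geq h_{J'}\geq\rho_{J'}^{\gamma}/4$ and
$K=2J'+1=\BO(\log W)$. Since switches of level $j$ have $\BO(\beta_j)$ links and
$\prod_{j\leq J'}\beta_j=\rho_{J'}^3$, there are $W^{\BO(1)}$ such paths ending in
$e_1$. Given the path and $i$, there are at most $W^2$ choices for $I_i$.

For a fixed candidate $(e,I)$ with $w:=|I|+h(e)$, independence and
\eqref{eq:load} give
\begin{equation*}
\E[\exp(M_e(I))]\leq\exp(1+2\cdot w/4),
\end{equation*}
where the $1$ accounts for $m$ itself. By Markov's inequality,
$\Pr[M_e(I)-w/2\geq y]\leq\exp(1-y)$. With \eqref{eq:witness}, the union bound
yields
\begin{equation*}
\Pr[X\geq x]\leq\sum_{W\geq 2}W^{\BO(1)}
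\exp\Big(-\Omega\Big(\frac{x+W}{\log W}\Big)\Big).
\end{equation*}
The claim follows, as $(x+W)/\log W=\Omega(x^{2/3}+W^{2/3})$.
\end{pf}

Consequently, all our upper bounds on the expected lag also hold with high
probability after adding $\BO(\log^2 n)$. Next, we determine how many links are
needed for \eqref{eq:load}.

\begin{lemma}\label{lem:load}
Let $H:=\sum_i h_i$. There is a constant $A\geq 1$ such that \eqref{eq:load} holds
for all links of level $j$ in each of these cases.
\begin{enumerate}
\item[(a)] The traffic is steady and $k_j\geq A\lambda\rho_j^2h_j$.
\item[(b)] The traffic is sporadic and $k_j\geq A\Ms\rho_j^2$.
\item[(c)] The traffic is a batch, $j$ is fine, and $k_j\geq A\Ms L^2H/\rho_j$.
\end{enumerate}
\end{lemma}
\begin{pf}
Fix a link $e$ of level $j$. A message whose route contains the hop of $e$ uses
$e$ with probability $1/k_j$. By Lemma~\ref{lem:network}(a), these messages have
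$\BO(\rho_j^2h_j)$ distinct sources or $\BO(\rho_j^2h_j)$ distinct destinations.
In case (b), this gives $\E[M_e(I)]=\BO(h_j/A)$. In case (a), note that
$\tau_e(m)-t_m$ depends only on $u_m$, $v_m$, and $\omega_m$. A pair $(u,v)$
therefore contributes at most $\lambda_{uv}|I|/k_j$, and
$\E[M_e(I)]=\BO(|I|/A)$.

In case (c), let $x$ be an end of $e$ that belongs to a tube of level $j$. This
tube determines $a$ up to $\BO(Lb_j/\rho_j)$ at all heights. Hence all relevant
sources lie in a cylinder of radius $R=\Theta(Lb_j/\rho_j)$ whose axis contains
$x$. As all messages are released in round $0$, Lemma~\ref{lem:network}(c) shows
that $\tau_e(m)\in I$ confines $|x-u_m|$ to an interval of length $|I|+\BO(H)$.
Each sphere around $x$ meets the cylinder in area $\BO(R^2)$. Since $R,H=\Omega(1)$,
a volume bound leaves $\BO((|I|+H)R^2)$ sources. With
$R^2=\BO(L^2h_j/\rho_j)$ and $h_j\leq H$, we get
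\begin{equation*}
\E[M_e(I)]=\BO\Big(\frac{(|I|+H)h_j}{AH}\Big)=\BO\Big(\frac{|I|+h_j}{A}\Big).
\end{equation*}
None of the hidden constants depends on $A$.
\end{pf}

It remains to fit lengths and widths to a given profile.

\begin{lemma}\label{lem:fit}
For each profile $g$ there are $j_0$, $j_1$, $\rho_j$, and $b_j$ satisfying
Conditions 1 to 4 of Definition~\ref{def:design} such that
\begin{enumerate}
\item[(a)] $\sum_{j\leq J}h_j=\BO(g(|u-v|))$ if $(u,v)$ has top level $J$,
\item[(b)] $\sum_{j>j_0}\rho_j/h_j^{\nu}=\BO(\int_1^Lg(r)^{-\nu}dr)$ for
$\nu\in\{1,2\}$,
\item[(c)] $j_0\leq N(g)$ and $\beta_j\leq 64g(1)^3$ for all $j$, and $j_0=0$ if
$g(1)<4$.
\end{enumerate}
\end{lemma}
\begin{pf}
For $\rho\in[1,L]$, define
\begin{equation*}
\eta(\rho):=\min_{\rho\leq r\leq L}g(r)(\rho/r)^{\gamma}.
\end{equation*}
Clearly, $\eta$ is nondecreasing and $\rho^{\gamma}\leq\eta(\rho)\leq g(\rho)$.
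Also, $\eta(\rho)/\rho$ is nonincreasing. To see this, let $\rho<\rho'$ and let
$r$ attain the minimum for $\rho$. If $r\geq\rho'$, then
$\eta(\rho')\leq\eta(\rho)(\rho'/\rho)^{\gamma}$. Otherwise, $\eta(\rho')\leq
g(\rho')\leq g(r)\rho'/r\leq\eta(\rho)\rho'/\rho$.

If $g(1)<4$, put $\bar\rho:=1$. Otherwise, let $\bar\rho\leq L$ be the largest
power of two with $\eta(\bar\rho)\geq\bar\rho$. The coarse levels are given by
$\rho_j:=\min\{\bar\rho,\lceil\rho_{j-1}+g(\rho_{j-1})\rceil_2\}$, until
$\rho_{j_0}=\bar\rho$. We then add fine levels as long as $\rho_j\leq L$, with
\begin{equation}\label{eq:width}
b_j:=\Big\lfloor\sqrt{\rho_j\eta(\rho_j)}\Big\rfloor_2,
\quad\text{so that}\quad\frac{\eta(\rho_j)}{4}<h_j\leq\eta(\rho_j).
\end{equation}
If there is a fine level, then $\bar\rho\leq\eta(\bar\rho)<4\bar\rho$, so the
formula for $b_j$ is also valid for $j=j_0$. By the two monotonicity properties,
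$b_j/b_{j-1}\in\{2,4\}$ on fine levels. Thus $h_j$ is nondecreasing, and
Conditions 1 to 4 hold.

For $1\leq j\leq j_0$ we have $g(\rho_{j-1})\geq\eta(\rho_{j-1})\geq\rho_{j-1}$,
and hence $\rho_j\leq 4g(\rho_{j-1})\leq 4g(1)\rho_{j-1}$. By induction,
$\rho_j\geq x_j$ for $j<j_0$. This proves (c).

For (a), recall that $1\leq D\leq\min\{L,|u-v|\}$. A coarse level $1\leq j\leq J$
has $\rho_{j-1}\leq D$, so $h_j=\rho_j\leq 4g(D)$. A fine level $j\leq J$ has
$\rho_j\leq D$, so $h_j\leq g(D)(\rho_j/D)^{\gamma}$. Both sums are bounded by
geometric series.

For (b), let $\rho\geq 4$ and let $r^*$ attain the minimum for $\rho$. Integrating
only over $[r^*/2,r^*]$ shows that
\begin{equation*}
\frac{\rho}{\eta(\rho)^{\nu}}
=\BO\Big(\int_{\rho/2}^{L}g(r)^{-\nu}\Big(\frac{\rho}{r}\Big)^{1-\nu\gamma}dr\Big).
\end{equation*}
We sum this over the fine levels and use that $\sum_{j:\rho_j\leq
2r}(\rho_j/r)^{1-\nu\gamma}=\BO(1)$.
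\end{pf}

\section{Performance Limits}\label{sec:limits}
In this section, we compare tube networks to all other architectures. We first
bound from below the number of links that any network must devote to a given
scale. We then derive tight bounds for dense and for light traffic.

\subsection{Arbitrary Networks (Lower Bound)}
We grant the competitor much more than routing. All nodes know the instance and
which messages occur. Only the payloads, which are independent and uniform, are
unknown until they are released at their sources. In each round, a link may carry
any $\BO(B)$ bits computed from the history of its tail. A message is delivered
when its destination outputs the payload, and outputs must be correct. In
particular, lags are nonnegative.

A \emph{slot} is a link $e=(x,y)$ together with a departure round $t$. We denote
its arrival round by $t':=t+\lat(e)$. The following lemma adapts moving
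cuts~\cite{hwz} to individual deadlines. One should think of $f(x)$ as the time at
which a front passes node $x$.

\begin{lemma}\label{lem:cut}
Suppose that each message of an instance has expected lag at most $\Gamma>0$, and
set $T_m:=t_m+|u_m-v_m|+2\Gamma$. Let $f:V\to[-\infty,\infty]$ satisfy
$f(u_m)\leq t_m$ and $T_m<f(v_m)$ for all $m$. Call a slot \emph{critical} if
\begin{enumerate}
\item[(i)] $f(x)\leq t$ and $t'<f(y)$,
\item[(ii)] $t\geq t_m+|x-u_m|$ for some message $m$, and
\item[(iii)] $t'+|v_{m'}-y|\leq T_{m'}$ for some message $m'$.
\end{enumerate}
Then there are $\Omega(\sum_m p_m)$ critical slots.
\end{lemma}
\begin{pf}
Let $\mathcal{R}$ consist of the nodes' random bits and the set of occurring
messages, and let $Y$ be the contents of the critical slots. If $(x,t)$ violates
(ii), no information on any payload can have reached $x$ by round $t$. Its state
is then determined by $\mathcal{R}$.

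Call $(y,t')$ \emph{ahead} if it satisfies $t'<f(y)$ and (iii). We show by
induction on $t'$ that $(Y,\mathcal{R})$ then determines the state of $y$ in round
$t'$. No payload has been released at $y$ so far, and $(y,t'-1)$ is ahead. Consider
a slot arriving at $(y,t')$. Its start $(x,t)$ satisfies (iii) by the triangle
inequality. Thus $(x,t)$ is ahead, or it violates (ii), or the slot is critical.
In each case the contents of the slot are determined, which completes the
induction.

As $(v_m,\lfloor T_m\rfloor)$ is ahead, $(Y,\mathcal{R})$ determines whether $m$
is delivered by time $T_m$ and, if so, its payload. By Markov's inequality, this
happens with probability at least $p_m/2$. Given $(Y,\mathcal{R})$, the payload of
$m$ therefore has entropy at most $(1-p_m/2)B$. Given $\mathcal{R}$ alone, the
payloads are independent and uniform. Hence $Y$ has entropy at least
$B\sum_mp_m/2$, while each slot holds $\BO(B)$ bits.
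\end{pf}

We apply this to a beam of messages focused on a random point, and to a plane
front that moves slightly slower than light. Few links can overtake such a front.

\begin{lemma}\label{lem:scale}
Let $C\geq 1$ be constant, $1\leq r\leq L/32$, and $G\geq 1$. Set
\begin{equation*}
(\rho,\mu):=\begin{cases}
(r,\lambda G)&\text{for steady traffic,}\\
(r,\Ms)&\text{for sporadic traffic,}\\
((r^2G)^{1/3},\Ms)&\text{for batch traffic,}
\end{cases}
\end{equation*}
where we require $G\leq r$ in the last case. Suppose that a network achieves lag
$CG$ on all instances whose messages cover distance at most $7r$. Then, for a
constant $C'$,
\begin{equation}\label{eq:scale}
\sum_{e:\,|e|\leq C'(r+G)}\min\Big\{1,\frac{|e|}{\rho}\Big\}
=\Omega\Big(\frac{n\mu(\rho+G)}{G^2}\Big).
\end{equation}
In particular, $\Delta=\Omega(\mu(\rho+G)/G^2)$.
\end{lemma}
\begin{pf}
In each instance below, we match sources to destinations one-to-one and give each
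source a window of at least $G$ rounds. For steady traffic, it releases
$\lceil\lambda\rceil$ messages of probability $\lambda/\lceil\lambda\rceil$ in each
round of the window. Otherwise, it releases $\Ms$ messages in one round of the
window, which is round $0$ for a batch. Each source thus contributes at least
$\mu$ to $\sum_mp_m$. We use Lemma~\ref{lem:cut} with $\Gamma:=CG$.

Assume first that $G>r$ or that $r$ is below a sufficiently large constant, so that
$\rho\leq r=\BO(G)$. The destinations form a cube $Q$ of $\lceil r\rceil^3$ nodes,
and each is matched to its translate by $(\lceil r\rceil,0,0)$. The position of $Q$
is uniform among the $\Omega(n)$ feasible ones. All windows are $[0,G]$. Let $f$
be $\infty$ on $Q$ and $-\infty$ elsewhere. A critical slot has $0\leq
t<t'=\BO(G)$, so its link has length $\BO(G)$ and $\BO(G)$ critical slots. The link
must also enter $Q$ from outside, which for a fixed link $e$ has probability
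$\BO(r^3\min\{1,|e|/r\}/n)$. As there are always $\Omega(\mu r^3)$ critical slots,
taking expectations proves \eqref{eq:scale}.

From now on, $G\leq\rho\leq r$, and $\rho\geq r^{2/3}$ is large.

\smallskip\noindent\textit{The beam.}
Choose a point $c\in[L/4,3L/4]^3$ and a unit vector $\theta$ uniformly and
independently, and use $c$ as the origin. Let $\alpha:=\sqrt{G/\rho}/4$. Sources
$u$ and destinations $v$ are taken from the regions
\begin{align*}
\angle(-u,\theta)&\leq\alpha,& r&\leq|u|\leq r+4\rho^3/r^2,\\
\angle(v,\theta)&\leq\alpha,& \rho&\leq|v|\leq 2\rho.
\end{align*}
Both lie within distance $5r$ of $c$, hence inside the machine, and
$|u-v|\leq 7r$. Both have volume $\Theta(\alpha^2\rho^3)=\Theta(\rho^2G)$. Their
radial thickness is at least $4$, and $\alpha\rho\geq\sqrt{\rho}/4$ is large. So if
we halve the angle and remove radial margins of $1$, a constant fraction of the
volume remains, and rounding any remaining point to a nearest node stays in the
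region. We can therefore match $\Omega(\rho^2G)$ pairs, and
$\sum_mp_m=\Omega(\mu\rho^2G)$.

The window of $u$ is $[t^*-|u|,\,t^*-|u|+4G]$. For a batch we take $t^*:=r$. Then
each window contains round $0$, because $4\rho^3/r^2=4G$. Otherwise we take
$t^*:=5r$. Measuring time from $t^*$ and using $|u-v|\leq|u|+|v|$, we have
\begin{equation}\label{eq:times}
t_m\geq-|u_m|\quad\text{and}\quad T_m\leq|v_m|+C_1G,
\end{equation}
where $C_1:=4+2C$.

\smallskip\noindent\textit{The front.}
Define $f(x):=(1+\kappa)\ip{x}{\theta}$, where
\begin{equation*}
(1+\kappa)\cos\alpha=1+2C_1G/\rho.
\end{equation*}
Then $\kappa=\BO(G/\rho)$. We have $f(u_m)\leq-|u_m|\leq t_m$ and
$f(v_m)\geq|v_m|+2C_1G>T_m$. By Lemma~\ref{lem:cut}, there are
$\Omega(\mu\rho^2G)$ critical slots.

\smallskip\noindent\textit{Length and direction of critical links.}
Consider a critical slot of $e=(x,y)$. By (ii), (iii), and \eqref{eq:times},
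$-5r\leq t<t'\leq 2\rho+C_1G$, so $|e|=\BO(r)$. By (i),
\begin{equation}\label{eq:direction}
|e|<(1+\kappa)\ip{y-x}{\theta}.
\end{equation}
Moreover, $t\in[f(x),f(y)-|e|-1)$ and $f(y)-f(x)\leq(1+\kappa)|e|$. Hence $e$ has
at most $\kappa|e|$ critical slots.

\smallskip\noindent\textit{Position of critical links.}
Let $m$ and $m'$ be as in (ii) and (iii), and put $\phi:=-u_m/|u_m|$ and
$v:=v_{m'}$. Let $q:=\ip{y}{\phi}$, and let $z$ be the distance of $y$ from the
line $\mathbb{R}\phi$. By (ii) and \eqref{eq:times},
\begin{equation}\label{eq:early}
t'\geq-|u_m|+|y-u_m|\geq-|u_m|+\ip{y-u_m}{\phi}=q.
\end{equation}
Since $\angle(v,\phi)\leq 2\alpha$, we have $|v|\leq\ip{v}{\phi}+G$, and $v$ is
within distance $\sqrt{\rho G}$ of $\mathbb{R}\phi$. Combining (iii),
\eqref{eq:times}, and \eqref{eq:early} yields
\begin{equation*}
|v-y|\leq\ip{v-y}{\phi}+(C_1+1)G.
\end{equation*}
This implies $q\leq 2\rho+(C_1+1)G$ and, by squaring,
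$z=\BO(\sqrt{G(\rho+|q|)})$. If $q<0$, then (i) and \eqref{eq:early} give
\begin{equation*}
q<(1+\kappa)(q\cos\alpha+\alpha z)=q-\frac{2C_1G|q|}{\rho}+\BO(\alpha z).
\end{equation*}
Thus $|q|/\rho=\BO(\sqrt{1+|q|/\rho})$. In either case, $|q|=\BO(\rho)$ and
$z=\BO(\sqrt{\rho G})$. As $\angle(\phi,\theta)\leq\alpha$, the node $y$ lies in
a cylinder $Z_{\theta}$ around $\mathbb{R}\theta$ that is centered at the origin
and has length $\BO(\rho)$ and radius $\BO(\sqrt{\rho G})$. Furthermore,
\begin{equation*}
f(y)\leq q+\alpha^2|q|+\alpha z+\kappa|y|=q+\BO(G).
\end{equation*}
With \eqref{eq:early}, we get $f(y)-\BO(G)\leq t'<f(y)$. Altogether, $e$ has
$\BO(G\min\{1,|e|/\rho\})$ critical slots.

\smallskip\noindent\textit{Averaging.}
For a fixed link, \eqref{eq:direction} restricts $\theta$ to a spherical cap of
probability at most $\kappa/2=\BO(G/\rho)$. Given $\theta$, the head of the link
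lies in $Z_{\theta}$ with probability $\BO(\rho^2G/n)$ over the choice of $c$. The
expected number of critical slots is therefore $\BO(\rho G^3/n)$ times the sum in
\eqref{eq:scale}. Comparing this to $\Omega(\mu\rho^2G)$ completes the proof.
\end{pf}

A single link matters for a constant number of scales only, so the bounds for
different scales add up.

\begin{corollary}\label{coro:lower}
Let $g$ be a profile and $C$ a constant. A network achieving lag $Cg$ for steady
traffic has degree $\Omega(\lambda N(g))$. If $g(1)=1$, a network achieving lag
$Cg$ for sporadic traffic has degree $\Omega(\Ms\int_1^Lg(r)^{-2}dr)$.
\end{corollary}
\begin{pf}
Let $r_0:=1$ and $r_{i+1}:=2r_i+g(r_i)$, and consider all $i$ with $r_i\leq L/32$.
As $g(7r_i)\leq 7g(r_i)$, Lemma~\ref{lem:scale} applies with $r=r_i$ and
$G=g(r_i)$. A link $e$ appears in the $i$-th sum only if $r_{i+1}\geq|e|/C'$.
Since $r_{i+1}\geq 2r_i$, only $\BO(1)$ of these indices have $r_i\leq|e|$, and the
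terms $|e|/r_i$ for the others decrease geometrically. Each of the at most
$n\Delta$ links thus contributes $\BO(1)$ in total, and
\begin{equation*}
\Delta=\Omega\Big(\lambda\sum_i\Big(1+\frac{r_i}{g(r_i)}\Big)\Big)
\ \text{resp.}\ 
\Delta=\Omega\Big(\Ms\sum_i\frac{r_i}{g(r_i)^2}\Big).
\end{equation*}
The intervals $[r_i,32r_{i+1})$ cover $[1,L)$. The $i$-th one contains
$\BO(1+r_i/g(r_i))$ of the points $x_0,x_1,\ldots$ from
Definition~\ref{def:profile}. If $g(1)=1$, then $r_{i+1}\leq 3r_i$, and the
interval contributes $\BO(r_i/g(r_i)^2)$ to the integral.
\end{pf}

\subsection{Dense Traffic (Bandwidth Trade-off)}
For sustained traffic, the price of a delay guarantee is the step count $N(g)$.

\begin{theorem}\label{thm:steady}
Let $g$ be a profile with $g(1)^3\leq 1+\lambda$. For steady traffic of rate
$\lambda$, lag $\BO(g)$ costs degree $\Theta(1+\lambda N(g))$.
\end{theorem}
\begin{pf}
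The lower bound follows from Corollary~\ref{coro:lower} and $\Delta\geq 1$. For
the upper bound, take lengths and widths from Lemma~\ref{lem:fit} and set
$k_j:=\lceil A\lambda\rho_j^2h_j\rceil_2$. Condition 5 of
Definition~\ref{def:design} is clear on fine levels. If $j_0\geq 1$, then
$g(1)\geq 4$ and $\lambda\geq 63$, so $k_j=\Theta(\lambda\rho_j^3)$ on coarse
levels, and the condition holds there as well. The lag is $\BO(g)$ by
Theorem~\ref{thm:routing} and Lemmas~\ref{lem:load}(a) and~\ref{lem:fit}(a).

We bound the degree by Lemma~\ref{lem:network}(b). Level $0$ contributes
$\BO(1+\lambda)$. Each of the at most $N(g)$ other coarse levels contributes
$\BO(g(1)^3+\lambda)=\BO(\lambda)$. The fine levels contribute
\begin{equation*}
\BO\Big(\sum_{j>j_0}\Big(\frac{1}{\rho_j}+\frac{\lambda\rho_j}{h_j}\Big)\Big)
=\BO\Big(1+\lambda\int_1^L\frac{dr}{g(r)}\Big).
\end{equation*}
The integral is at most $N(g)$, as each interval $[x_i,x_{i+1}]$ adds at most $1$
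to it.
\end{pf}

The ratio $\lambda/\Delta$ is the fraction of the installed bandwidth that is
available to applications. We evaluate it in three regimes.

\begin{corollary}\label{coro:utilization}
For steady traffic of rate $\lambda\geq 1$, the optimal ratio $\lambda/\Delta$ is
\begin{enumerate}
\item[(a)] $\Theta(\delta/\log n)$ for lag $\BO(\delta r+\sqrt{r})$ at distance
$r$, if $L^{-1/3}\leq\delta\leq 1$,
\item[(b)] $\Theta(\log t/\log n)$ for lag $\BO(tr)$ at distance $r$, if $2\leq
t\leq\min\{L,\lambda^{1/3}\}$, and
\item[(c)] $\Theta(G/L)$ for lag $\BO(G)$ at all distances, if $L^{\gamma}\leq
G\leq L$ and $\lambda\geq n^{\varepsilon}$ for a constant $\varepsilon>0$.
\end{enumerate}
\end{corollary}
\begin{pf}
The profiles $\max\{\delta r,\sqrt{r}\}$ and $tr$ have step counts
$\Theta(\delta^{-1}\log L)$ and $\Theta(\log L/\log t)$. For (c), the profile
$\min\{L^{\varepsilon}r,G\}$ has step count $\BO(1/\varepsilon+L/G)$, and
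Lemma~\ref{lem:scale} with $r=L/32$ gives the matching lower bound.
\end{pf}

For $G=L$ and $\lambda=n^{\varepsilon}$, part (c) is a perpetual version of the
point-to-point guarantee of CLEX: constant utilization and delays $\BO(L)$ at
degree $\BO(n^{\varepsilon})$. The lag can be reduced to any constant fraction of
$L$, and the utilization falls in proportion.

\subsection{Light Traffic (Delay Trade-off)}
When nodes exchange few messages, a link may spread its work over $G$ rounds. This
permits much smaller lags.

\begin{theorem}\label{thm:sporadic}
Let $g$ be a profile with $g(1)=1$. For sporadic traffic of load $\Ms$, lag
$\BO(g)$ costs degree
\begin{equation*}
\Theta\Big(\Ms\int_1^L\frac{dr}{g(r)^2}\Big).
\end{equation*}
For $L^{\gamma}\leq G\leq L^{1/2}$, lag $\BO(G)$ at all distances costs degree
$\Theta(\Ms L/G^2)$.
\end{theorem}
\begin{pf}
The lower bounds are Corollary~\ref{coro:lower} and Lemma~\ref{lem:scale} with
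$r=L/32$. For the first upper bound, use Lemma~\ref{lem:fit}, which gives $j_0=0$,
and set $k_j:=\lceil A\Ms\rho_j^2\rceil_2$. The lag is $\BO(g)$ by
Theorem~\ref{thm:routing} and Lemma~\ref{lem:load}(b). The degree is
$\BO(\Ms+\Ms\sum_{j\geq 1}\rho_j/h_j^2)$. By Lemma~\ref{lem:fit}(b) this is as
claimed, since $g(r)\leq r$ makes the integral at least $1/2$. The second upper
bound is the case $g(r)=\min\{r,G\}$.
\end{pf}

For a batch, the bottleneck is not the largest scale but an intermediate one, and
we spend most of the permitted lag there.

\begin{theorem}\label{thm:batch}
Let $L^{2\gamma}\leq G\leq L^{2/5}$. For batch traffic of load $\Ms$, lag $\BO(G)$
at all distances costs degree $\Theta(\Ms L^{2/3}G^{-5/3})$.
\end{theorem}
\begin{pf}
The lower bound is Lemma~\ref{lem:scale} with $r=L/32$. For the upper bound, let
$j_0:=0$ and $\rho_j:=4^j$ as long as this is at most $L$. Put
$\rho_*:=(L^2G)^{1/3}$,
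\begin{equation*}
\zeta_j:=\min\Big\{\frac{\rho_j}{\rho_*},\frac{\rho_*}{\rho_j}\Big\},
\quad\text{and}\quad\eta(\rho_j):=\min\{\rho_j,G\zeta_j^{\gamma}\},
\end{equation*}
and define $b_j$ by \eqref{eq:width}. As $\zeta_j\geq 1/L$ and $G\geq
L^{2\gamma}$, we have $\eta(\rho_j)\geq\rho_j^{\gamma}$. In particular, $b_0=1$ and
$b_j\geq 2^j$, so $h_j\geq 1$. Consecutive values of $\eta$ differ by a factor of
at most $4$, so $b_{j-1}\leq b_j\leq 4b_{j-1}$. Since $\zeta_j$ decreases
geometrically on both sides of $\rho_*$, we have $H=\sum_jh_j=\BO(G)$. Setting
\begin{equation*}
k_j:=\big\lceil A\Ms\min\{\rho_j^2,L^2H/\rho_j\}\big\rceil_2
\end{equation*}
completes a design. On each level, Lemma~\ref{lem:load}(b) or (c) applies, so the
lag is $\BO(G)$ by Theorem~\ref{thm:routing}.

Finally, $k_j/\rho_j=\BO(\Ms\min\{\rho_j,\rho_*\zeta_j\})$ and
$h_j^{-2}=\BO(\rho_j^{-2}+G^{-2}\zeta_j^{-2\gamma})$. By
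Lemma~\ref{lem:network}(b),
\begin{equation*}
\Delta=\BO\Big(\Ms\sum_j\Big(\frac{1}{\rho_j}
+\frac{\rho_*\zeta_j^{1-2\gamma}}{G^2}\Big)\Big)
=\BO\Big(\Ms+\frac{\Ms\rho_*}{G^2}\Big),
\end{equation*}
and $\rho_*/G^2=L^{2/3}G^{-5/3}\geq 1$.
\end{pf}

We spell out the consequences for permutations.

\begin{corollary}
Let $\Ms=1$.
\begin{enumerate}
\item[(a)] Let $g$ be a profile with $g(1)=1$ that does not depend on $n$.
Networks of bounded degree achieve lag $\BO(g)$ for sporadic traffic if and only
if $\int_1^{\infty}g(r)^{-2}dr<\infty$. In particular, they achieve lag
$\BO(\sqrt{r}\log(r+1))$, whereas lag $\BO(\sqrt{r})$ costs degree $\Theta(\log
n)$.
\item[(b)] At any sufficiently large constant degree, the smallest bound on the
expected lag that holds at all distances is $\Theta(n^{1/6})$ for sporadic traffic
and $\Theta(n^{2/15})$ for batch traffic.
\end{enumerate}
\end{corollary}
\begin{pf}
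Part (a) follows from Theorem~\ref{thm:sporadic}, using the profiles
$\sqrt{r}(1+\ln\sqrt{r})$ and $\sqrt{r}$ for the examples. For (b), apply
Theorems~\ref{thm:sporadic} and~\ref{thm:batch} with $G=L^{1/2}$ and $G=L^{2/5}$.
The lower bounds follow from Lemma~\ref{lem:scale} with $r=L/32$, which covers all
$1\leq G\leq r$.
\end{pf}

\section{Conclusion}
We determined the degree that a grid of processors needs in order to deliver
messages nearly as fast as light, for sustained traffic, for messages released at
arbitrary times, and for a synchronized batch. In the stated parameter ranges, tube
networks with a simple oblivious algorithm are optimal up to constant factors.
Neither advance knowledge of the traffic nor network coding gains more than a
constant. Synchronizing the senders, in contrast, gains a polynomial factor.

Our constants are large, and we make no claim about machines of today's size. The
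constructions also rely on randomization, on reliable hardware, and on cables of
negligible volume. Within the model, we leave open whether deterministic
distributed algorithms attain the same bounds, what degree subpolynomial lags
require, and which distance-dependent lags are feasible for a batch.

\end{document}
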